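\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}
\title{\textsc{Optimal Monopoly Selling on a Social Network:
an Isoperimetric Criterion for the First Order Transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist faces $N$ customers who have private, independent, logistic
willingness to pay, and who influence one another positively and symmetrically
through a network. He may use any incentive compatible selling procedure with
voluntary participation. His best set of buyers is then the ground state of a
random field Ising model with an {\em asymmetric} field. At full connectivity this
gives back the posted price solution of Nadal, Phan, Gordon and Vannimenus, whose
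sales curve has a jump when the normalised social influence $J$ exceeds $27/8$.

We show that on every network the sales curve is Lipschitz, uniformly in $N$, if
the largest eigenvalue of the influence matrix stays below $27/8$. Our main result
concerns the other side of this threshold. For each $J>27/8$ the jump survives,
with nearly its mean field size, on every regular network of large enough degree
$n\le N^{1/3}$ in which each set of $m$ agents, $n/2\le m\le N/2$, has at least
$(\log n)^3\max(n\sqrt m,\,m)$ outgoing links. This is the condition of Imry and Ma
with a linear term added. Nothing else is assumed about the geometry, and the
logarithmic factor cannot be replaced by a small constant.

On a ring there is never a jump. On a ring of large range $R$, a number of order
$(\log R)^6$ of random shortcuts per agent restores it.
\end{abstract}

\section{Introduction}

Our starting point is the market of Nadal, Phan, Gordon and
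Vannimenus~\cite{NPGV}: one seller, one good, and heterogeneous customers who
value the good more when their neighbours buy it. For a fully connected
population these authors found a first order transition in the seller's strategy.
Once the social influence exceeds $27/8$, a small rise in the mean willingness to
pay can move him from few buyers at a high price to many buyers at a low price.
They left aside networks of finite connectivity, and singled out rings and small
worlds for further study.

On a network, the price worth asking of a customer depends on which of his
neighbours buy. We therefore let the seller choose among all selling procedures.
At full connectivity this freedom brings him nothing, so the problem extends that
of~\cite{NPGV}. We ask on which networks the transition is still present.

We find that the constant $27/8$ is universal: below it, sales vary continuously
on every network (Theorem~\ref{th.weak}). Above it, and for regular networks of
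large degree, the jump is present as soon as every large set of agents has enough
links to the rest of the population (Theorem~\ref{th.main}). Roughly, these links
must outweigh the random fluctuation of the total willingness to pay in the set.
Conversely, all jumps are small if the population splits into bounded groups for
which the fluctuation dominates (Theorem~\ref{th.round}).

We first describe the model and the seller's optimisation problem. We then state
the criterion and apply it to rings and small worlds. The proof of the main
theorem is given in the Appendix.

\section{Discrete choice on a network}

Each agent $i$ of a set $\Omega$ of $N$ agents receives one unit of the good
($\omega_i=1$) or none ($\omega_i=0$). If he pays $P_i$, his surplus is
\begin{equation}
V_i=\omega_i\Big(H+\theta_i+\sum_k J_{ik}\,\omega_k\Big)-P_i .
\end{equation}
The idiosyncratic willingness to pay (IWP) is $H+\theta_i$. The $\theta_i$ are
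private, fixed in time and independent, with cumulative distribution
$F(z)=1/(1+e^{-\beta z})$. We choose the monetary unit so that $\beta=1$. The unit
cost is $C$, and $h\equiv H-C$.

We write $J_{ik}=J\,w_{ik}$, where $J>0$ and $w$ is a symmetric nonnegative matrix
with zero diagonal, known to the seller. The {\it boundary} of $A\subset\Omega$ is
\[
\partial(A)\equiv\sum_{i\in A,\;k\notin A}w_{ik}.
\]
We say that the network has {\it connectivity $n$} if
\begin{equation}\label{eq.conn}
\sum_k w_{ik}=1\quad\hbox{and}\quad w_{ik}\le 1/n\qquad\hbox{for all }i,k .
\end{equation}
The main example is an $n$-regular graph with weight $1/n$ on each link, as
in~\cite{NPGV}. Under (\ref{eq.conn}) small sets always have a large boundary:
\begin{equation}\label{eq.small}
\partial(A)\ge|A|/2\qquad\hbox{if }|A|\le n/2 .
\end{equation}

\subsection{Posted price {\em versus} optimal selling}

A {\it selling procedure} asks each agent to report $\theta_i$, and determines the
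$\omega_i$ and the $P_i$ from the reports, possibly at random. Truthful reporting
must be a Bayesian equilibrium, and every type of agent must expect a nonnegative
surplus. By the revelation principle this covers any Bayesian equilibrium of any
selling game with voluntary participation, including a posted price.

The method for optimising over such procedures is Myerson's~\cite{Myerson}.
Haghpanah {\it et al.}~\cite{HIMM} apply it to network externalities, with
computational questions in view. Meisner and Pillath~\cite{MP} solve the case
where only the total number of buyers matters. For a posted price and full
connectivity, Gordon {\it et al.}~\cite{GNPS} extend the phase diagram
of~\cite{NPGV} to general IWP distributions.

\subsection{Symmetric {\em versus} asymmetric disorder}

The seller's problem will turn out to be a random field Ising model (RFIM) at zero
temperature. Imry and Ma~\cite{IM} argued that such a model orders when the
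boundary of a large set $A$ outweighs the fluctuation $\sqrt{|A|}$ of the field in
it. On the lattice $\mathbb Z^d$ this was confirmed by Aizenman and Wehr~\cite{AW}
for $d\le2$, and by Imbrie~\cite{Imbrie} and Bricmont and Kupiainen~\cite{BK} for
$d\ge3$. Ding and Zhuang~\cite{DZ} found a short proof of ordering, based on
estimates of Chalker~\cite{Chalker} and of Fisher, Fr\"ohlich and
Spencer~\cite{FFS}. It has been extended to all subcritical
temperatures~\cite{DLX}, to macroscopic avalanches of the ground state~\cite{DYZ},
and to other models with a local symmetry~\cite{CZLZ}.

These proofs of ordering use a lattice, weak disorder, and a symmetry exchanging
the phases. Here the network is arbitrary, the field is asymmetric, and we wish to
reach the exact threshold $27/8$.

A second line of work compares a system of large degree with its mean field
approximation~\cite{BC,BM}. From Biskup and Chayes~\cite{BC} we take the idea of
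proving a jump by excluding the intermediate densities. For random fields, however,
a comparison which ignores the geometry must allow an error of order $n^{-1/2}$ per
agent, this being the size of the fluctuations in a clique. The interfaces that we
must exclude may cost as little as $(\log n)^3/n$ per agent. Most of the Appendix
is devoted to closing this gap.

\section{Supply side}

\subsection{Profit maximisation}

Let $s_i\equiv1-F(\theta_i)$ be the rank of agent $i$, which is uniform on $(0,1)$.
His {\it virtual value}, or marginal revenue~\cite{Myerson,BR}, is
\begin{equation}
\xi_i\equiv\theta_i-\frac{1-F(\theta_i)}{F'(\theta_i)}=r'(s_i),
\qquad r(s)\equiv s\log\frac{1-s}{s}.
\end{equation}
Since $r''(s)=-1/[s(1-s)^2]$, the virtual value increases with $\theta_i$, and its
density at the point $r'(s)$ is
\begin{equation}\label{eq.density}
s(1-s)^2\le 4/27 .
\end{equation}
For a set $S$ of buyers put
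\begin{equation}\label{eq.U}
U_h(S)\equiv\sum_{i\in S}(h+\xi_i)+\sum_{i,k\in S}J_{ik},
\qquad W(h)\equiv\max_S U_h(S).
\end{equation}
Double sums always run over ordered pairs. The function $U_h$ is supermodular.
Hence it has a largest maximiser $S_h$, which grows when any of the fields
$h+\xi_i$ increases~\cite{Topkis}.

We shall also allow $h$ to be a vector of individual means. Let $W^{(i)}$ be the
maximum in the population without $i$, and $J_{i\cdot}$ the $i$-th row of the
influence matrix. Then
\begin{equation}\label{eq.cavity}
\begin{gathered}
W(h)=W^{(i)}(h)+\big(h_i+\xi_i+c_i(h)\big)_+,\\
c_i(h)\equiv W^{(i)}(h+2J_{i\cdot})-W^{(i)}(h).
\end{gathered}
\end{equation}
The quantity $c_i$ lies in $[0,2\sum_kJ_{ik}]$ and does not depend on $\xi_i$.
Agent $i$ belongs to $S_h$ if and only if $h_i+\xi_i+c_i\ge0$.

\begin{proposition}\label{pr.myerson}
The largest expected profit of a selling procedure is $\E W(h)$. It is obtained by
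serving $S_h$, with payments that make truthful reporting a dominant strategy.
\end{proposition}

\begin{proof}
We follow~\cite{Myerson}. Let $x_i(\theta)$ be the probability that type $\theta$
of agent $i$ is served, and $\bar V_i(\theta)$ his expected surplus. Truthfulness
gives $\bar V_i(\theta)\ge\bar V_i(\theta')+(\theta-\theta')x_i(\theta')$, so
$\bar V_i$ is convex with derivative $x_i$ almost everywhere. As $\bar V_i\ge0$, we
have $\bar V_i(\theta)\ge\int_{-\infty}^\theta x_i$. Averaging over $\theta$ gives
$\E V_i\ge\E[\omega_i(\theta_i-\xi_i)]$. The expected profit is therefore at most
$\E\,U_h(\{i:\omega_i=1\})\le\E W(h)$.

By (\ref{eq.cavity}), $i\in S_h$ exactly when $\theta_i\ge\tau_i$, where $\tau_i$
depends only on the other reports. When $i$ is served, the set of the other buyers
does not depend on his report either. Charge him
$H+\tau_i+\sum_kJ_{ik}\omega_k$ in that case, and nothing otherwise. Telling the
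truth is then dominant and gives $V_i=(\theta_i-\tau_i)_+$, for which the
inequalities above are equalities.
\end{proof}

Under (\ref{eq.conn}) we have
\begin{equation}\label{eq.rfim}
U_h(S)=\sum_{i\in S}(h+\xi_i+J)-J\,\partial(S).
\end{equation}
Thus $S_h$ is the ground state of an RFIM whose fields are the virtual values.

The profit per agent $\Pi_N(h)\equiv\E W(h)/N$ is convex, and its derivative is the
{\it sales curve} $\eta_N(h)\equiv\E|S_h|/N$. Consider networks with $N\to\infty$
and bounded row sums. Along a subsequence, $\Pi_N$ converges to a convex function
$\Pi$. We call $\eta\equiv\Pi'$ a {\it limiting sales curve}. By
(\ref{eq.cavity}), changing one $\xi_i$ changes $W-\sum_k(h+\xi_k)_+$ by a bounded
amount, so $W(h)/N\to\Pi(h)$ in probability. By convexity,
\begin{equation}\label{eq.selfav}
|S_h|/N\to\eta(h)\quad\hbox{in probability, at every continuity point of }\eta .
\end{equation}
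A first order transition is a jump of $\eta$. Since $\Pi$ is continuous, the mean
profit per unit sold, $\Pi/\eta$, then jumps downwards.

\subsection{The fully connected market}\label{sec.mf}

When $w_{ik}=1/(N-1)$, the best set of a given size consists of the agents with the
highest IWP. The law of large numbers gives $\Pi(h)=\max_\eta\Phi_h(\eta)$, with
\begin{equation}
\Phi_h(\eta)\equiv r(\eta)+h\eta+J\eta^2
=\eta\Big(h+J\eta+\log\frac{1-\eta}{\eta}\Big).
\end{equation}
This is the posted price profit maximised in~\cite{NPGV}. In particular, the
formal analogy noticed in~\cite{GNPS}, between the seller's equations and those of
customers with coupling $2J$, is the mean field form of (\ref{eq.U}).

We have $\Phi_h''(\eta)=2J-1/[\eta(1-\eta)^2]$. For $J\le J_A\equiv27/8$ the
maximiser is therefore unique. For $J>J_A$, the function $\Phi_h'$ falls from
$+\infty$, rises on an interval around $1/3$, and falls to $-\infty$. There is then
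a unique value $h_c(J)$ at which $\Phi_h$ has two global maximisers,
\[
\eta_-(J)<1/3<\eta_+(J),
\]
and $\Phi_h''$ is negative and bounded away from zero outside $(\eta_-,\eta_+)$.
At $h_c$ the sales jump from $\eta_-$ to $\eta_+$.

\subsection{Weak social influence}

\begin{theorem}\label{th.weak}
On any network, if the largest eigenvalue $\lambda$ of $(J_{ik})$ is less than
$27/8$, then for all $h$ and all $t>0$
\[
0\le\eta_N(h+t)-\eta_N(h)\le\frac{4\,t}{27-8\lambda}.
\]
\end{theorem}

The constant is the best possible. It is the slope of the fully connected sales
curve at $\eta=1/3$.

\begin{proof}
The argument is a cavity recursion, in the spirit of~\cite{GGW}. Since
$8\lambda/27<1$, the system $\chi_i=\frac4{27}(1+2\sum_kJ_{ik}\chi_k)$ has a
positive solution, given by a geometric series, and
$\sum_i\chi_i\le4N/(27-8\lambda)$. We claim that in every subpopulation, and for
every deterministic vector $h$ of means,
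\[
\Prob(i\in S_{h+t}\setminus S_h)\le t\chi_i .
\]
We use induction on the size of the subpopulation. Let $S^{(i)}$ be the optimal set
when $i$ is removed. Differentiating $W^{(i)}$ along a segment gives
\[
c_i(h)=\int_0^1\sum_k2J_{ik}\,
\mathbf 1\big\{k\in S^{(i)}_{h+2xJ_{i\cdot}}\big\}\,dx .
\]
Hence $c_i(h+t)-c_i(h)$ is nonnegative, and by induction its mean is at most
$2t\sum_kJ_{ik}\chi_k$. Given the other agents, the event in the claim requires
$\xi_i$ to lie in an interval of length $t+c_i(h+t)-c_i(h)$. The claim follows from
(\ref{eq.density}). Summing it over $i$ proves the theorem.
\end{proof}

\section{Phase transition at finite connectivity}

\subsection{A criterion for the jump}

\begin{theorem}\label{th.main}
For every $J>27/8$ there are constants $K$ and $n_0$, depending only on $J$, with
the following property. Consider a network of connectivity $n\ge n_0$ with
$N\ge n^3$ agents, such that
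\begin{equation}\label{eq.IM}
\partial(A)\ge(\log n)^3\,\max\Big\{\sqrt{|A|},\,\frac{|A|}{n}\Big\}
\qquad\hbox{whenever }\ \frac n2\le|A|\le\frac N2 .
\end{equation}
Then, with probability at least $1-K/(\log n)^2$, there is a value $h^*$ with
\[
|h^*-h_c(J)|\le K(\log n)^2/n
\]
at which the fraction of buyers $|S_h|/N$ jumps from within $K/\log n$ of
$\eta_-(J)$ to within $K/\log n$ of $\eta_+(J)$.

For a sequence of such networks with $n$ fixed and $N\to\infty$, every limiting
sales curve has a jump obeying the same bounds.
\end{theorem}

The jump is exact: at $h^*$, a positive fraction of the population enters the
optimal set all at once. The proof also shows that
$\Pi(h^*)=\Phi_{h_c}(\eta_\pm)+O((\log n)^2/n)$. The mean prices on the two sides of
the jump are therefore close to the high and the low price of~\cite{NPGV}.

The proof uses the logistic law only through the shape of $\Phi_h'$. It applies
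unchanged to (\ref{eq.rfim}) whenever $\E(\xi_i)_+<\infty$ and $\xi_i$ has a
positive continuous density $g$ on $\mathbb R$ which is strictly increasing and then
strictly decreasing. The threshold becomes $1/(2\max g)$. This includes the
Gaussian RFIM.

\subsection{Rounding of the transition}

The next result shows the role of each term in (\ref{eq.IM}). It is a quantitative
form of the argument of Imry and Ma~\cite{IM}.

\begin{theorem}\label{th.round}
Take any network and any $J>0$, and partition the agents into groups $B$. Put
$\chi_B=\sqrt{|B|}$ and $\varepsilon=\frac1N\sum_B\chi_B\,\partial(B)$. Then for all
$h$ and all $t>0$
\begin{equation}\label{eq.round}
\eta_N(h+t)-\eta_N(h)\le6\sqrt{J\varepsilon}+t\max_B\chi_B .
\end{equation}
Suppose instead that the mean IWP of each group is shifted by an independent
amount, uniform on $[0,1/n]$ and known to the seller, and that $\eta_N$ is averaged
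over these shifts. Then (\ref{eq.round}) holds with
$\chi_B=\min\{\sqrt{|B|},n\}$.
\end{theorem}

In the second case, $\varepsilon$ is the population average of
$\partial(B)/\max\{\sqrt{|B|},|B|/n\}$. This is the same ratio as in
(\ref{eq.IM}). Theorem~\ref{th.main} remains true under any shifts of size at most
$1/n$, as shown at the end of the Appendix.

\begin{proof}
Let $W_B(h)$ be the optimal value, and $m_B(h)$ the expected number of buyers, for
the group $B$ with its outside links removed. By (\ref{eq.density}), the
logarithmic derivative of the density of $\xi_i$ is $-(1-s_i)(1-3s_i)$. These
variables are independent, centred and bounded by $1$. Varying $h$ translates the
density, so the Cauchy--Schwarz inequality gives $m_B'\le|B|^{3/2}$. Averaging over
a uniform shift gives in addition $m_B'\le n|B|$. In both cases
$m_B'\le|B|\chi_B$.

Given the buyers outside $B$, the set $S_h\cap B$ maximises the objective of the
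isolated group plus a term lying in $[0,2J\partial(B)]$. It is thus optimal for the
isolated group up to $2J\partial(B)$. Using it as a candidate at $h\pm x$, with
$x>0$, gives
\[
W_B(h)-W_B(h-x)-2J\partial(B)\le x\,|S_h\cap B|
\le W_B(h+x)-W_B(h)+2J\partial(B).
\]
We take expectations and use the convexity of $W_B$:
\[
\E|S_{h+t}\cap B|-\E|S_h\cap B|\le|B|\chi_B\,(t+2x)+4J\partial(B)/x .
\]
Choose $x=\sqrt{2J\varepsilon}/\chi_B$ (or let $x\to0$ if $\varepsilon=0$) and sum
over the groups. Since $4\sqrt2<6$, we obtain (\ref{eq.round}).
\end{proof}

\section{Random networks, rings and small worlds}

\paragraph{Random networks.}
We use a consequence of a theorem of Bollob\'as~\cite{Bollobas}. Let $k$ be fixed
and large. With probability tending to one as $N\to\infty$, every set $A$ of at
most $N/2$ vertices of a random $k$-regular graph has at least $k|A|/4$ outgoing
links.

Random regular networks of large degree therefore satisfy (\ref{eq.IM}). For every
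$J>27/8$ there are thus networks of bounded degree with a jump, so the threshold of
Theorem~\ref{th.weak} is sharp at finite connectivity too.

\paragraph{Weakly linked communities.}
Divide the agents into cliques of size $n+1$, and let $0<\gamma<1$. Each agent
spreads a weight $\gamma/\sqrt n$ evenly outside his clique, and the rest evenly
inside. For $n/2\le|A|\le N/2$ we have
\[
\partial(A)\ge\frac{\gamma|A|}{2\sqrt n}
\ge\frac\gamma3\max\Big\{\sqrt{|A|},\frac{|A|}n\Big\}.
\]
Applied to the cliques, Theorem~\ref{th.round} bounds every jump of a limiting
sales curve by $6\sqrt{2J\gamma}$. The factor $(\log n)^3$ in (\ref{eq.IM}) cannot
be replaced by a small constant.

\paragraph{Rings.}
Place the agents on a ring, each linked with weight $1/(2R)$ to the $R$ nearest
agents on either side. Cut the ring into arcs of lengths between $\ell$ and
$2\ell$. Each arc has boundary at most $R$, so $\varepsilon\le R\sqrt{2/\ell}$. Let
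$N\to\infty$, then $t\to0$, then $\ell\to\infty$ in (\ref{eq.round}). The limiting
sales curve is continuous, for every $R$ and every $J$.

\paragraph{Small worlds.}
We now add shortcuts to the ring~\cite{WS}. Suppose first that there are on average
$k\le1$ of them per agent, each of weight $1/(2R)$. The same arcs, with
$\ell=\lceil R^2/k\rceil$, give $\varepsilon\le(1+\sqrt2)\sqrt k$. Every jump is
then at most $10\sqrt J\,k^{1/4}$.

Suppose next that the shortcuts form a random $k$-regular graph, with
\[
50\,(\log R)^6\le k\le R .
\]
Give each link the weight $1/(2R+k)$. A shortcut may duplicate a link of the ring,
so we use (\ref{eq.conn}) with $n=R$.

Let $R/2\le|A|\le N/2$. At least $3R^2/16$ links of the ring leave $A$. This is
clear if some window of $R$ consecutive agents contains between $R/4$ and $3R/4$
members of $A$, because a window is a clique. Otherwise every window contains fewer
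than $R/4$ members, since the count changes by at most one when the window moves by
one step. Each member of $A$ then has more than $3R/2$ neighbours outside $A$.

Adding the shortcuts, we get
\[
\partial(A)\ge\frac1{3R}\Big(\frac{3R^2}{16}+\frac{k|A|}4\Big)
\ge\max\Big\{\frac{\sqrt{k|A|}}7,\ \frac{k|A|}{12R}\Big\},
\]
which implies (\ref{eq.IM}). For every $J>27/8$ and all large $R$, nearly the whole
mean field jump is thus restored by a vanishing fraction of long links.

\section{Conclusion}

When the monopolist is free to choose his selling procedure, the transition
of~\cite{NPGV} is the ordering transition of an RFIM built from the customers'
virtual values. It cannot occur below $27/8$ on any network. Above this value, on
networks of large connectivity, it is governed by the ratio of the boundary of a
set to $\max\{\sqrt{|A|},|A|/n\}$.

Several questions are not settled here. A power of $\log n$ separates
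Theorems~\ref{th.main} and~\ref{th.round}. The first concerns all sets and the
second a partition, so some networks fall under neither. We have not estimated
$n_0$. The linear term in (\ref{eq.IM}) excludes large finite range lattices
without shortcuts, and we have shown that it matters only when the means may vary
by $1/n$. Finally, at finite connectivity a seller who must post a single price
faces a different problem, which we have not treated.

\section*{Appendix: Proof of Theorem~\ref{th.main}}

We fix $J>J_A$. The letters $K$ and $\kappa$ denote positive constants that depend
only on $J$ and may change from line to line. We take $n$ large, and write
\[
\Lambda\equiv(\log n)^3,\qquad\delta\equiv(\log n)^2/n .
\]
An event is {\it likely} if its probability is at least $1-K/(\log n)^2$. A
nonnegative variable with mean at most $KN/n$ is likely to be at most $\delta N$.

We use the bounded difference inequality~\cite{McDiarmid}. If a function $f$ of
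independent variables changes by at most $d_k$ when the $k$-th variable changes,
then $\E e^{f-\E f}\le\exp(\sum_kd_k^2/8)$.

The two phases will be the sets
\[
S^-\equiv\{i:s_i<\eta_-\},\qquad S^+\equiv\{i:s_i\le\eta_+\}.
\]
We call the agents of $Z\equiv S^+\setminus S^-$ {\it undecided}. We first rewrite
$U_h$ as a model for the undecided agents in which the random field is small. We
next show that their network inherits the isoperimetry of the whole network.
Finally we show that the small field cannot pay for an interface.

\subsection*{Rewriting the profit}

Let $I=[\eta_-,\eta_+]$. Put $a(s)=\Phi_{h_c}'(s)$ for $s\notin I$, and $a(s)=0$ for
$s\in I$. Thus $a$ is positive to the left of $I$ and negative to the right.

\begin{lemma}\label{le.flow}
There is a function $b:(0,1)\to[0,1]$, zero outside $I$, such that
\[
\phi(s,s')\equiv\sgn(s'-s)\,\big[1-\min\{b(s),b(s')\}\big]
\]
satisfies
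\begin{equation}\label{eq.flow}
h_c+r'(s)+J=a(s)+J\int_0^1\phi(s,s')\,ds' .
\end{equation}
Moreover, for all $x>0$,
\begin{equation}\label{eq.margin}
\Prob\big(|a(s_i)|+b(s_i)\le x\big)\le Kx .
\end{equation}
\end{lemma}

\begin{proof}
We let the coupling $j$ increase from $0$ to $J$. Put $q_j(s)=r'(s)+2js$. For
$j>J_A$, the quantities $\eta_\pm(j)$ and $h_c(j)$ solve
\[
q_j(\eta_\pm)+h_c=0,\qquad\int_{\eta_-}^{\eta_+}(q_j+h_c)\,ds=0 .
\]
As $q_j'(\eta_\pm)<0$, they are $C^1$ in $j$ by the implicit function theorem.
Differentiating in $j$ gives
\[
h_c'=-(\eta_++\eta_-),\qquad q_j'(\eta_\pm)\,\eta_\pm'=\eta_\mp-\eta_\pm .
\]
The intervals $I_j=[\eta_-(j),\eta_+(j)]$ therefore increase with $j$. They shrink
to the point $1/3$ as $j\downarrow J_A$, because $q_{J_A}$ is strictly decreasing.
For $j\le J_A$ put $I_j=\emptyset$.

Let $u_j=q_j$ outside $I_j$, and $u_j=-h_c(j)$ on $I_j$. This is the `ironing' of
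$q_j$ in the sense of~\cite{Myerson}. It is continuous in $s$, constant on $I_j$ and
strictly decreasing elsewhere. For fixed $s$ it is continuous in $j$. Its
derivative in $j$ is $2s$ before $s$ enters $I_j$, and $\eta_+(j)+\eta_-(j)$
afterwards. In both cases
\[
1-\frac{\partial u_j(s)}{\partial j}=\int_0^1\sgn\big(u_j(s)-u_j(s')\big)\,ds' .
\]
The integrand is $0$ if $s$ and $s'$ both lie in $I_j$, and is $\sgn(s'-s)$
otherwise.

Let $b(s)$ be the fraction of the values $j\in[0,J]$ for which $s\in I_j$. Since the
intervals are nested, integration over $j$ gives
\[
J-u_J(s)+r'(s)=J\int_0^1\phi(s,s')\,ds' .
\]
This is (\ref{eq.flow}), because $a=u_J+h_c$.

Outside $I$, the bound (\ref{eq.margin}) follows from $a'\le-\kappa$. For small $x$,
the points of $I$ with $b\le x$ lie in $I_J\setminus I_{J(1-2x)}$, whose length is
$O(x)$. For other $x$ the bound is trivial.
\end{proof}

Write $a_i=a(s_i)$, $b_i=b(s_i)$ and $\phi_{ik}=\phi(s_i,s_k)$. Define
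\[
e_i\equiv J\Big[\int_0^1\phi(s_i,s')\,ds'-\sum_kw_{ik}\phi_{ik}\Big],
\qquad \zeta_i\equiv e_i\,\mathbf 1\{i\in Z\},
\]
and $\zeta(A)\equiv\sum_{i\in A}\zeta_i$. From (\ref{eq.rfim}), (\ref{eq.flow}) and
$\phi_{ik}=-\phi_{ki}$, we obtain for $h=h_c+t$ the exact identity
\begin{equation}\label{eq.exact}
U_h(S)=\sum_{i\in S}(t+a_i+e_i)-J\sum_{i\in S,\,k\notin S}w_{ik}(1-\phi_{ik}).
\end{equation}
The last sum vanishes for $S=S^\pm$. For every $S$ it is at least
\[
D(S)\equiv\sum_{i\in S,\,k\notin S}w_{ik}\min\{b_i,b_k\}.
\]

We need three estimates on the new field. Given $s_i$, the variable $e_i$ is
centred. Since $\sum_kw_{ik}^2\le1/n$,
\begin{equation}\label{eq.tail}
\Prob\big(|e_i|\ge x\,\big|\,s_i\big)\le2e^{-\kappa nx^2}.
\end{equation}
It follows that
$\E[(|e_i|+n^{-1/2}-x)_+\,|\,s_i]\le Kn^{-1/2}e^{-\kappa\sqrt n\,x}$ for $x\ge0$.
With (\ref{eq.margin}) this gives, for $0<\epsilon\le1/2$,
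\begin{equation}\label{eq.excess}
\E\sum_i\big(|e_i|+n^{-1/2}-\epsilon\,(|a_i|+b_i)\big)_+\le\frac{KN}{\epsilon\,n}.
\end{equation}
Finally, let $v\in\mathbb R^\Omega$. Changing $s_k$ changes the centred variable
$\langle v,\zeta\rangle$ by at most $4J|v_k|+2J\sum_iw_{ik}|v_i|$. The matrix $w$ has
operator norm $1$, so
\begin{equation}\label{eq.subg}
\E\,e^{\langle v,\zeta\rangle}\le e^{K\|v\|^2},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\subsection*{From the undecided agents to the whole network}

The cost $D(S)$ sees only links between undecided agents, and an interface might
try to avoid these links. The next lemma rules this out. Describing a set by a
small random sample is a standard device, used for instance in~\cite{AKK}.

\begin{lemma}\label{le.sample}
There is a constant $K_1$ for which the following is likely. For every
$S\subset\Omega$ there exists $A\subset\Omega$ with
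\begin{equation}\label{eq.sample}
\partial(A)+\sum_{i\in S\triangle A}b_i\le K_1\big(D(S)+\delta N\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $b_0>0$ such that $\alpha\equiv\Prob(b_i\ge b_0)>0$, and let
$X=\{i:b_i\ge b_0\}$. Write $w_i(T)=\sum_{k\in T}w_{ik}$ and
\[
\partial_X(A)=\sum_{i\in A\cap X}w_i(X\setminus A).
\]
Put $p=100\log n/(\alpha n)$. Let $\mathcal A$ be the deterministic family of sets
\[
A_T=\{i:w_i(T)\ge\alpha p/2\},\qquad T\subset\Omega,\quad|T|\le4pN .
\]
We have $\log|\mathcal A|\le4pN\log(e/(4p))\le K\delta N$.

For $x\in[0,1]$ we have $\E e^{-x\mathbf 1\{i\in X\}}\le e^{-\alpha x/2}$. Fix a set
$A$. We apply this bound first to the agents of $A$, conditionally on the others,
and then to the agents outside $A$. The result is
$\E e^{-\partial_X(A)}\le e^{-\alpha^2\partial(A)/4}$. By Markov's inequality and a
union bound, with probability at least $1-e^{-\delta N}$,
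\begin{equation}\label{eq.union}
\tfrac14\alpha^2\,\partial(A)\le\partial_X(A)+K\delta N
\qquad\hbox{for all }A\in\mathcal A .
\end{equation}
The set $Y=\{i:w_i(X)<7\alpha/8\}$ has mean size at most $Ne^{-\kappa n}$, so
$|Y|\le\delta N$ is likely. We fix the ranks $s_i$ so that both properties hold.

Given $S$, let $o_i$ be the weight that $i$ gives to the members of $X$ on the other
side of $S$. That is, $o_i=w_i(X\setminus S)$ if $i\in S$, and $o_i=w_i(X\cap S)$
otherwise. Since $\min\{b_i,b_k\}\ge b_0b_i$ for $k\in X$,
\[
\sum_ib_i\,o_i\le2D(S)/b_0 .
\]
Call $i$ {\it typical} if $i\notin Y$ and $o_i<\alpha/4$. For a typical agent,
$w_i(X\cap S)$ is at least $5\alpha/8$ if $i\in S$, and at most $\alpha/4$ if
$i\notin S$.

Form $T$ by keeping each element of $X\cap S$ independently with probability $p$.
All weights are at most $1/n$. Chernoff's bounds then show that a typical agent lies
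in $S\triangle A_T$ with probability at most $e^{-n\alpha p/100}=1/n$. By Markov's
inequality there is a choice of $T$ with $|T|\le4pN$ for which at most $4N/n$
typical agents lie in $S\triangle A_T$. For $A=A_T$ we get
\[
\sum_{i\in S\triangle A}b_i\le|Y|+\frac{4N}n+\frac4\alpha\sum_ib_i\,o_i
\le K\big(D(S)+\delta N\big).
\]
Moving one agent of $X$ changes $\partial_X$ by at most $1$. Hence
\[
\partial_X(A)\le\partial_X(S)+|(S\triangle A)\cap X|
\le\frac1{b_0}\Big(D(S)+\sum_{i\in S\triangle A}b_i\Big),
\]
and (\ref{eq.union}) completes the proof.
\end{proof}

\subsection*{The field cannot pay for an interface}

We now use (\ref{eq.IM}). We shall write the field as the divergence of a small
flow along the links, plus a small remainder. No counting of interfaces is needed.

Call a family of vectors $v=(v_i)_{i\in\Omega}$ in $\mathbb R^\Omega$ {\it spread} if
\[
\|v_i\|\le n^{-1/2}\ \hbox{ for all }i,\qquad
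\sum_i\langle v_i,x\rangle^2\le\|x\|^2\ \hbox{ for all }x\in\mathbb R^\Omega .
\]
Put $\mathcal E(v)=\sum_i\|v_i\|^2$ and
$\mathcal T(v)=\sum_{i,k}w_{ik}\|v_i-v_k\|$.

\begin{lemma}\label{le.nash}
Every spread family satisfies $\mathcal E(v)\le N/n^2+\mu\,\mathcal T(v)$, where
$\mu\equiv144/(\log n)^2$.
\end{lemma}

\begin{proof}
We use the random partition of Calinescu, Karloff and Rabani~\cite{CKR}; see
Lee~\cite{Lee} for its use with sets of bounded size. The distance between agents
$i$ and $k$ is here $\|v_i-v_k\|$.

Let $\ell$ be one of the numbers $1/n,2/n,4/n,\dots$, such that the set of
{\it centres} $\Omega_\ell=\{i:\ell\le\|v_i\|<2\ell\}$ is not empty. Then
$\ell\le n^{-1/2}$. Suppose that $k$ is within distance $\ell/2$ of a centre $i$.
Each of $v_i$ and $v_k$ then has a projection of length at least $\ell/2$ on the
direction of the other. Put $M=4/\ell^2$. As the family is spread, at most $M$
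agents are within $\ell/2$ of a given centre, and at most $M$ centres are within
$\ell/2$ of a given agent. Note that $M\le4n^2\le N/2$.

Choose a radius $\rho$ uniformly in $(0,\ell/2)$, and independently a uniform
ordering of the centres. Assign each agent to the first centre within distance
$\rho$ of him, if there is one. This gives disjoint cells $B$, of size at most $M$,
which cover $\Omega_\ell$. Each cell satisfies $\partial(B)\ge\Lambda\ell|B|/2$.
This follows from (\ref{eq.IM}) if $|B|\ge n/2$, and from (\ref{eq.small}) and
$\Lambda\ell\le1$ otherwise. Hence
\begin{equation}\label{eq.cells}
\sum_B\partial(B)\ge\tfrac12\Lambda\ell\,|\Omega_\ell| .
\end{equation}

We now bound the probability that an agent $k$ lies in a cell which does not contain
a given agent $k'$. This requires $\ell/2\le\|v_k\|\le5\ell/2$. It also requires
that the first centre within $\rho$ of the pair $\{k,k'\}$ be within $\rho$ of only
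one of them.

List the centres within $\ell/2$ of the pair by increasing distance from it. There
are at most $2M$ of them. For the $m$-th, the radius $\rho$ falls between its
distances to $k$ and to $k'$ with probability at most $2\|v_k-v_{k'}\|/\ell$. When
this happens, all the first $m$ centres of the list are within $\rho$ of the pair,
so the $m$-th comes first in the ordering with probability at most $1/m$. The
probability in question is thus at most
\[
\frac2\ell\,\|v_k-v_{k'}\|\,(1+\log2M)\le\frac{6\log n}\ell\,\|v_k-v_{k'}\| .
\]

Take the expectation in (\ref{eq.cells}), multiply by $\ell$ and sum over $\ell$.
Each $k$ contributes for at most three values of $\ell$. We obtain
\[
\frac\Lambda8\sum_{i:\,\|v_i\|\ge1/n}\|v_i\|^2
\le\frac\Lambda2\sum_\ell\ell^2|\Omega_\ell|\le18\,(\log n)\,\mathcal T(v).
\]
The remaining agents contribute at most $N/n^2$ to $\mathcal E(v)$.
\end{proof}

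\begin{lemma}\label{le.noise}
For fixed $\epsilon>0$ and $n$ large enough, it is likely that
\begin{equation}\label{eq.noise}
|\zeta(A)|\le\epsilon\,\partial(A)+\delta N\qquad\hbox{for all }A\subset\Omega .
\end{equation}
\end{lemma}

\begin{proof}
We iterate a vector form of the total variation smoothing of Rudin, Osher and
Fatemi~\cite{ROF}. The idea of reducing a quadratic energy by repeated averaging
along flows appears in~\cite{KRV}.

Let $\bar v$ be a spread family. For $\sigma>0$, let $v$ minimise
\[
\sum_i\|v_i-\bar v_i\|^2+\mu\sum_{i,k}w_{ik}\sqrt{\sigma^2+\|v_i-v_k\|^2}.
\]
At the minimum,
\begin{equation}\label{eq.EL}
\bar v_i=v_i+\mu\sum_kw_{ik}\,g_{ik},\qquad
g_{ik}=\frac{v_i-v_k}{\sqrt{\sigma^2+\|v_i-v_k\|^2}} .
\end{equation}
Thus $v=(1+\mu\Delta)^{-1}\bar v$, where $\Delta$ is a graph Laplacian with
symmetric nonnegative weights. The matrix $(1+\mu\Delta)^{-1}$ is symmetric and
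stochastic, so $v$ is spread.

Let $\sigma\to0$ along a subsequence on which $v$ and $g$ converge. The limit $v$ is
spread, the first equation of (\ref{eq.EL}) still holds, and
\[
g_{ik}=-g_{ki},\qquad\|g_{ik}\|\le1,\qquad
\langle g_{ik},v_i-v_k\rangle=\|v_i-v_k\| .
\]
Squaring that equation, summing over $i$ and using Lemma~\ref{le.nash}, we find
\[
\mathcal E(\bar v)\ge\mathcal E(v)+\mu\,\mathcal T(v)\ge2\,\mathcal E(v)-N/n^2 .
\]
Each such step therefore at least halves the excess of $\mathcal E$ over $N/n^2$.

We start from the rows $w_{i\cdot}$ of the matrix $w$. They form a spread family
with $\mathcal E\le N/n$. After $\lceil\log_2n\rceil$ steps we have deterministic
vectors $v_i$ and $G_{ik}=-G_{ki}$ such that
\[
w_{i\cdot}=v_i+\sum_kw_{ik}G_{ik},\qquad\mathcal E(v)\le\frac{2N}{n^2},\qquad
\|G_{ik}\|\le\mu\lceil\log_2n\rceil\le\frac K{\log n}.
\]
Take the scalar product with $\zeta$, and put
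$f_{ik}=\zeta_i-\zeta_k+\langle G_{ik},\zeta\rangle$. This gives
$\zeta_i=\langle v_i,\zeta\rangle+\sum_kw_{ik}f_{ik}$. As $f_{ik}=-f_{ki}$, only the
links leaving $A$ survive in a sum over $i\in A$. For every $A$ we therefore have
\[
|\zeta(A)|\le\epsilon\,\partial(A)+\sum_i|\langle v_i,\zeta\rangle|
+\sum_{i,k}w_{ik}\big(|f_{ik}|-\epsilon\big)_+ .
\]
The two sums do not depend on $A$. By (\ref{eq.subg}), the first has mean at most
$K\sum_i\|v_i\|\le KN/n$. By (\ref{eq.tail}) and (\ref{eq.subg}),
\[
\Prob(|f_{ik}|\ge x)\le Ke^{-\kappa x^2(\log n)^2},
\]
so the second has mean at most $N/n$ for large $n$. Their total is likely to be at
most $\delta N$.
\end{proof}

\subsection*{The jump}

Fix $\epsilon=\min\{1/2,\,J/(2K_1)\}$. We work on the event where
(\ref{eq.sample}) and (\ref{eq.noise}) hold, where the sum in (\ref{eq.excess}) is
at most $\delta N$, and where
\begin{equation}\label{eq.counts}
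\#\{i:|a_i|+b_i\le\sqrt\delta\}\le\frac N{\log n},\qquad
\big||S^\pm|-\eta_\pm N\big|\le\frac N{\log n}.
\end{equation}
This event is likely. For (\ref{eq.counts}), use (\ref{eq.margin}) with Markov's
inequality, and Chebyshev's inequality. The event does not depend on $h$.

Let $S$ be any set, and let $A$ be given by Lemma~\ref{le.sample}. Then
\[
\zeta(S)\le|\zeta(A)|+\sum_{i\in(S\triangle A)\cap Z}|e_i|
\le\epsilon\Big(\partial(A)+\sum_{i\in S\triangle A}b_i\Big)+2\delta N
\le\frac J2D(S)+K\delta N .
\]
Let $Q=(S\triangle S^-)\setminus Z$. These are the agents on whom $S$ disagrees with
both phases. For $h=h_c+t$ with $|t|\le n^{-1/2}$, the identity (\ref{eq.exact})
gives
\begin{align}
U_h(S)-U_h(S^-)
&\le t\,|S\cap Z|+\zeta(S)+\sum_{i\in Q}\big(|t|+|e_i|-|a_i|\big)-JD(S)\notag\\
&\le t\,|S\cap Z|-\frac12\sum_{i\in Q}|a_i|-\frac J2D(S)+K\delta N .
\label{eq.upper}
\end{align}
On the other hand $U_h(S^+)-U_h(S^-)=t|Z|+\zeta(\Omega)$, and
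$|\zeta(\Omega)|\le\delta N$ by (\ref{eq.noise}).

Suppose now that $U_h(S)\ge W(h)-\delta N$. Comparing $S$ with the better of $S^-$
and $S^+$, we obtain
\begin{equation}\label{eq.final}
\big(t_+|Z|-t\,|S\cap Z|\big)+\frac12\sum_{i\in Q}|a_i|+\frac J2D(S)\le K\delta N .
\end{equation}
The three terms on the left are nonnegative. By (\ref{eq.sample}), both
$\partial(A)$ and $\sum_{i\in S\triangle A}b_i$ are then at most $K\delta N$. From
(\ref{eq.IM}) and (\ref{eq.small}),
\[
\min\{|A|,N-|A|\}\le\frac n\Lambda\,\partial(A)\le\frac{KN}{\log n}.
\]
From (\ref{eq.counts}),
\[
|Q|+|(S\triangle A)\cap Z|\le\frac N{\log n}+K\sqrt\delta\,N\le\frac{KN}{\log n}.
\]
Consequently $S$ differs from $S^-$, or from $S^+$, by at most $KN/\log n$ agents.
We say that $S$ is {\it low} or {\it high} accordingly. For large $n$ the two cases
exclude each other.

If $t>0$, then (\ref{eq.final}) gives $|Z\setminus S|\le K\delta N/t$. If $t<0$, it
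gives $|Z\cap S|\le K\delta N/|t|$. Hence, for a large enough constant $K_2$, the
set $S$ is high when $t\ge K_2\delta$ and low when $t\le-K_2\delta$.

All this applies to $S=S_h$ throughout the interval $|h-h_c|\le n^{-1/2}$. Since
$S_h$ increases with $h$, it passes from low to high at a single value $h^*$, and
$|h^*-h_c|\le K_2\delta$. Together with (\ref{eq.counts}), this proves the first
part of the theorem.

Let now $N\to\infty$ with $n$ fixed. Our event has probability at least $1/2$. By
(\ref{eq.selfav}), at each continuity point $h$ of the same interval, $\eta(h)$ is
within $K/\log n$ of $\eta_-$ or of $\eta_+$. It is near $\eta_-$ if
$t\le-K_2\delta$, and near $\eta_+$ if $t\ge K_2\delta$. As $\eta$ is monotone, it
has the stated jump. \qed

\medskip

Two remarks made in the text follow at once. First,
$U_h(S^-)/N\to\Phi_h(\eta_-)$ in probability, so (\ref{eq.upper}) gives
$\Pi(h^*)=\Phi_{h_c}(\eta_-)+O(\delta)$. Second, suppose that the individual means
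are shifted by at most $1/n$. The new optimal set still increases with $h$, and it
is within $2N/n\le\delta N$ of optimal for $U_h$. The argument above applies to it
without change.

\begin{thebibliography}{99}\small

\bibitem{AW} M. Aizenman and J. Wehr, Rounding effects of quenched randomness on
first-order phase transitions, {\it Comm. Math. Phys.} 130 (1990) 489--528.

\bibitem{AKK} S. Arora, D. Karger and M. Karpinski, Polynomial time approximation
schemes for dense instances of NP-hard problems, {\it J. Comput. System Sci.} 58
(1999) 193--210.

\bibitem{BM} A. Basak and S. Mukherjee, Universality of the mean-field for the
Potts model, {\it Probab. Theory Related Fields} 168 (2017) 557--600.

\bibitem{BC} M. Biskup and L. Chayes, Rigorous analysis of discontinuous phase
transitions via mean-field bounds, {\it Comm. Math. Phys.} 238 (2003) 53--93.

\bibitem{Bollobas} B. Bollob\'as, The isoperimetric number of random regular
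graphs, {\it European J. Combin.} 9 (1988) 241--244.

\bibitem{BK} J. Bricmont and A. Kupiainen, Phase transition in the 3d random field
Ising model, {\it Comm. Math. Phys.} 116 (1988) 539--572.

\bibitem{BR} J. Bulow and J. Roberts, The simple economics of optimal auctions,
{\it J. Political Economy} 97 (1989) 1060--1090.

\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for
the 0-extension problem, {\it SIAM J. Comput.} 34 (2004) 358--372.

\bibitem{Chalker} J. Chalker, On the lower critical dimensionality of the Ising
model in a random field, {\it J. Phys. C} 16 (1983) 6615--6622.

\bibitem{CZLZ} Y. Chen, J. Zhou, R. Liu and H.-J. Zhou, The stability of long-range
order in disordered systems: a generalized Ding--Zhuang argument, arXiv:2507.11445.

\bibitem{DLX} J. Ding, Y. Liu and A. Xia, Long range order for three-dimensional
random field Ising model throughout the entire low temperature regime,
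arXiv:2209.13998.

\bibitem{DYZ} J. Ding, P. Yang and Z. Zhuang, Dynamical random field Ising model at
zero temperature, arXiv:2410.20457.

\bibitem{DZ} J. Ding and Z. Zhuang, Long range order for random field Ising and
Potts models, arXiv:2110.04531.

\bibitem{FFS} D. S. Fisher, J. Fr\"ohlich and T. Spencer, The Ising model in a
random magnetic field, {\it J. Stat. Phys.} 34 (1984) 863--870.

\bibitem{GGW} D. Gamarnik, D. Goldberg and T. Weber, Correlation decay in random
decision networks, {\it Math. Oper. Res.} 39 (2014) 229--261.

\bibitem{GNPS} M. B. Gordon, J.-P. Nadal, D. Phan and V. Semeshenko, Entanglement
between demand and supply in markets with bandwagon goods, {\it J. Stat. Phys.} 151
(2013) 494--522.

\bibitem{HIMM} N. Haghpanah, N. Immorlica, V. Mirrokni and K. Munagala, Optimal
auctions with positive network externalities, {\it ACM Trans. Econ. Comput.} 1
(2013).

\bibitem{Imbrie} J. Z. Imbrie, The ground state of the three-dimensional
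random-field Ising model, {\it Comm. Math. Phys.} 98 (1985) 145--176.

\bibitem{IM} Y. Imry and S.-K. Ma, Random-field instability of the ordered state of
continuous symmetry, {\it Phys. Rev. Lett.} 35 (1975) 1399--1401.

\bibitem{KRV} R. Khandekar, S. Rao and U. Vazirani, Graph partitioning using single
commodity flows, {\it J. ACM} 56 (2009).

\bibitem{Lee} E. Lee, Partitioning a graph into small pieces with applications to
path transversal, {\it Proc. SODA} (2017).

\bibitem{McDiarmid} C. McDiarmid, On the method of bounded differences, in
{\it Surveys in Combinatorics}, Cambridge University Press (1989) 148--188.

\bibitem{MP} V. Meisner and P. Pillath, Monetizing digital content with network
effects: a mechanism-design approach, arXiv:2408.15196.

\bibitem{Myerson} R. B. Myerson, Optimal auction design, {\it Math. Oper. Res.} 6
(1981) 58--73.

\bibitem{NPGV} J.-P. Nadal, D. Phan, M. B. Gordon and J. Vannimenus, Monopoly
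market with externality: an analysis with statistical physics and agent based
computational economics, arXiv:cond-mat/0311096.

\bibitem{ROF} L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based
noise removal algorithms, {\it Physica D} 60 (1992) 259--268.

\bibitem{Topkis} D. M. Topkis, Minimizing a submodular function on a lattice,
{\it Oper. Res.} 26 (1978) 305--321.

\bibitem{WS} D. J. Watts and S. H. Strogatz, Collective dynamics of `small-world'
networks, {\it Nature} 393 (1998) 440--442.

\end{thebibliography}
\end{document}
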